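# The Worst Case of Dabrowska Pseudo-Observations for Multivariate Survival Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-observations from the Dabrowska estimator, combined with the ordinary sandwich variance estimator, have been proposed for regression on a joint survival probability. We determine how badly this procedure can perform at a single time point. Times lie on an arbitrarily fine grid, and censoring is independent of the failure times and covariates. Let $\theta\le 1/2$ be the joint survival probability of $d\ge2$ failure times, and let $g\le1/2$ be the probability that follow-up reaches the time point in every coordinate. For two equally likely groups with the same joint survival probability, the largest factor by which censoring inflates the asymptotic variance of the estimated group effect is
$$g^{-1}\max(\theta,g)^{-2\lfloor d/2\rfloor},$$
up to constants depending only on $d$. For pairs this reaches $g^{-3}$. In our extremal examples, a simple competing estimator loses only a constant factor.

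For pairs and a binary covariate, the sandwich estimator can also be far too small. If the two censoring times are independent and each reaches the time point with probability $\gamma\le1/2$, it underestimates the variance by a worst-case factor of exact order $\gamma^{-1}$, or $\gamma^{-1/2}$ under the null hypothesis. With dependent censoring times the factor is unbounded, however light the censoring. All the examples have continuous-time versions.

**Keywords:** Censoring; Dabrowska estimator; Pseudo-observations; Relative efficiency; Sandwich estimator.

## 1 Introduction

The pseudo-observations approach of Andersen et al. (2003) replaces a censored response by a jackknife pseudo-value and then fits an ordinary regression model. Travis-Lumer, Mandel and Betensky (2024), abbreviated TMB below, carried the approach over to pairs of failure times. They recommend the estimator of Dabrowska (1988), which they describe as efficient in their setting, together with the ordinary sandwich estimator. They also suggest an extension to more failure times through the multivariate estimator of Prentice and Zhao (2018). The bivariate procedure has since been used to fit Lehmann-type models (Travis-Lumer et al., 2025).

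The efficiency statement refers to Gill et al. (1995), whose result requires the two failure times and the two censoring times to be mutually independent. In general the Dabrowska estimator is known to be inefficient, and it can assign negative mass (Pruitt, 1991). Alternatives include those of van der Laan (1996) and Ertefaie et al. (2026). Its variance has been compared with that of other estimators by simulation (van der Laan, 1997), and analytically under a common censoring time (Tsai and Crowley, 1998). We know of no earlier worst-case rate.

For Kaplan–Meier pseudo-observations, the sandwich estimator is conservative (Jacobsen and Martinussen, 2016; Overgaard, 2024). Its use with Dabrowska pseudo-observations rests on this analogy and on simulations.

We give matching upper and lower bounds for both parts of the procedure. If a fraction $g$ of subjects has complete follow-up, one expects censoring to cost a factor of order at most $1/g$. With the Dabrowska estimator, the worst-case cost has order $g^{-3}$ for two or three failure times, $g^{-5}$ for four or five, and so on. This can occur in data for which another estimator loses only a constant factor. We also show that the sandwich Wald test can have asymptotic level arbitrarily close to one when the two censoring times are independent and censoring is heavy.

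The proofs borrow several ideas. The second-order expansion of pseudo-observations follows Overgaard et al. (2017). The cancellation in Lemma 1 is the one behind the Scarf complex (Bayer et al., 1998), and the exponent $\lfloor d/2\rfloor$ is familiar from the complexity of unions of orthants (Boissonnat et al., 1998). We use a counting theorem of Clarkson and Shor (1989), and a random sampling argument in their style.

## 2 Methods

### 2.1 The setting

Let $d\ge2$ and $m=\lfloor d/2\rfloor$. Minima and inequalities between vectors, including strict inequalities, are coordinatewise. The failure times are $T\in\{1,2,\ldots\}^d$ and the censoring times are $C\in\{0,1,\ldots\}^d$. The covariate $Z$ is bounded and has a nonsingular covariance matrix. As in TMB, $C$ is independent of $(T,Z)$. We observe $n$ independent copies of $Z$, $T\wedge C$ and the indicators $1(T_j\le C_j)$.

Fix $t\in\{0,1,\ldots\}^d$ and let $\mathcal B=\{u\in\mathbb Z^d:0\le u\le t\}$. Write
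$$S(u)=P(T>u),\quad G(u)=P(C\ge u),\quad \theta=S(t),\quad g=G(t),\quad I=1(T>t),$$
and assume $\theta g>0$. Coordinates with $t_j=0$ play no role.

The symbols $c_d$ and $K_d$ denote positive constants that depend only on $d$ and may change between lines. They do not depend on $t$, so the time unit can be arbitrarily small. Continuous times are discussed in Web Appendix D. The $L^2$ norm of a random variable is written $\|\cdot\|$.

### 2.2 Nonparametric estimators of the joint survival probability

For $u\in\mathcal B$ and $e\in\{0,1\}^d$ with $e\le u$, the event $\mathcal E_{u,e}=\{T>u-e,\ C\ge u\}$ is observable. With $P_n$ the empirical distribution and $|e|=\sum_je_j$, the Dabrowska estimator is
$$\hat\theta=\prod_{u\in\mathcal B}\ \prod_{e\in\{0,1\}^d,\ e\le u}P_n(\mathcal E_{u,e})^{(-1)^{|e|}}.\tag{1}$$
For $d=2$, the points on the axes give the two Kaplan–Meier estimators, and the other points give the local cross-ratios. For $d>2$, see Gill (1994) and Prentice and Zhao (2018). The value assigned when a count is zero does not affect our results.

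Our comparison estimator $\tilde\theta$ has two stages. Let $u^*_j=t_j$ for even $j$ and $u^*_j=0$ for odd $j$. First estimate $S(u^*)$ by (1) at $u^*$. Then multiply by the estimator (1) for the odd coordinates, computed from the subjects with $T>u^*$ and $C\ge u^*$. Failure and censoring times remain independent in this subsample, so $\tilde\theta$ is consistent throughout the model. For $d=2$ it is a product of two Kaplan–Meier estimators, as in Campbell and Földes (1982).

### 2.3 The pseudo-observations approach

The pseudo-observations are $\hat\theta_i=n\hat\theta-(n-1)\hat\theta^{-i}$, where $\hat\theta^{-i}$ omits subject $i$. We assume that $P(T>t\mid Z)=\mu(Z,\beta)$ follows a logistic model with an intercept, and we solve
$$\sum_i\dot\mu(Z_i,\beta)\{\hat\theta_i-\mu(Z_i,\beta)\}=0,\qquad \dot\mu=\partial\mu/\partial\beta.\tag{2}$$

We study one slope, $\beta_1$. At the true parameter, let $M=E[\dot\mu\dot\mu^{\mathsf T}]$, and let $A=A(Z)$ be the entry of $M^{-1}\dot\mu$ corresponding to $\beta_1$. Without censoring, the asymptotic variance of $\sqrt n(\hat\beta_1-\beta_1)$ is
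$$\sigma_0^2=E[A^2(I-\mu)^2].$$
The ordinary sandwich estimator of the asymptotic variance is $\hat\tau^2=n^{-1}\sum_i\hat A_i^2(\hat\theta_i-\hat\mu_i)^2$, where $\hat A_i$ and $\hat\mu_i$ are plug-in values.

For binary $Z$ the model is saturated. With $p_z=P(Z=z)$ and $v_z=\operatorname{Var}(I\mid Z=z)>0$,
$$A=\frac{Z}{p_1v_1}-\frac{1-Z}{p_0v_0}.\tag{3}$$

### 2.4 Theoretical properties

Extend functions on $\mathcal B$ by zero. Define mixed differences and a bilinear form by
$$\nabla^\pm F(u)=\sum_{e\in\{0,1\}^d}(-1)^{|e|}F(u\pm e),$$
$$\langle F,F'\rangle=\sum_{u\in\mathcal B}F(u)\nabla^-F'(u)=\sum_{u\in\mathcal B}F'(u)\nabla^+F(u).\tag{4}$$
In particular, $\langle 1_{[0,v]},F\rangle=F(v)$ for $v\in\mathcal B$. Put
$$W(u)=\frac{1(C\ge u)}{G(u)},\qquad R(u)=\frac{1(T>u)}{S(u)},$$
$$V(u)=A\{\theta R(u)-I\},\qquad U(u)=V(u)-R(u)\,E V(u).$$
Then $U(u)=(1-\Pi_u)V(u)$, where $\Pi_u$ is the orthogonal projection in $L^2$ onto the multiples of $1(T>u)$.

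**Proposition 1.** *The influence function of $\hat\theta$ is $\xi-\theta$, where $\xi=\theta\langle W,R\rangle$. With probability tending to one, (2) has a root $\hat\beta$, and it can be chosen to be consistent. It satisfies $\sqrt n(\hat\beta_1-\beta_1)\to N(0,\sigma^2)$ in distribution and $\hat\tau^2\to\tau^2$ in probability, where*
$$\sigma^2=\sigma_0^2+E\langle W,U\rangle^2,\qquad \tau^2=\sigma_0^2+E\langle W,V\rangle^2.\tag{5}$$

Our main result is stated in terms of
$$\Gamma=\Gamma_d(\theta,g)=\frac{1}{g\,\max(\theta,g)^{2\lfloor d/2\rfloor}}.$$

**Theorem 1.** *In the setting of Sections 2.1 and 2.3, the following hold.*

*(a) For every distribution, $\operatorname{Var}\xi\le K_d\,\theta\,\Gamma$ and $\sigma^2\le K_d\|A\|_\infty^2\,\theta\,\Gamma$.*

*(b) For every $\theta,g\in(0,1/2]$, there are a time point and a distribution with these values, with $Z$ a fair coin independent of $T$, such that*
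$$\operatorname{Var}\xi\ge c_d\,\theta\,\Gamma\qquad\text{and}\qquad\sigma^2\ge c_d\,\Gamma\,\sigma_0^2.$$

*(c) For the distributions in (b), pseudo-observations computed from $\tilde\theta$ give an asymptotic variance of at most $K_d\,\sigma_0^2$.*

Suppose that $Z$ is a fair coin, $\beta_1=0$ and $\theta,g\le1/2$. Then $A^2$ is constant and $\sigma_0^2=A^2\theta(1-\theta)$, so the supremum of $\sigma^2/\sigma_0^2$ lies between $c_d\Gamma$ and $K_d\Gamma$. Taking the supremum over $\theta$ as well gives the order $g^{-(2\lfloor d/2\rfloor+1)}$. Part (c) shows that, in these examples, all but a constant factor of the loss is due to the choice of estimator.

The extra factor in $\Gamma$ is absent under the two censoring schemes simulated by TMB.

**Proposition 2.** *Suppose that the coordinates of $C$ are independent, or that the support of $C\wedge t$ is totally ordered, as it is for a common censoring time. Then Theorem 1(a) holds with $1/g$ in place of $\Gamma$. In the totally ordered case, also $\sigma^2\le\tau^2$.*

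The last assertion is the known Kaplan–Meier argument in our notation. It fails for independent censoring times.

**Theorem 2.** *Let $d=2$ and let $Z$ be binary. The suprema below are over all time points and distributions in our setting that satisfy the stated conditions.*

*(a) If $C_1,C_2$ are independent and $P(C_1\ge t_1)=P(C_2\ge t_2)=\gamma\in(0,1/2]$, then*
$$\frac3{4\gamma}-\frac14\le\sup\frac{\sigma^2}{\tau^2}\le\frac2\gamma.$$

*(b) If in addition $\beta_1=0$, then*
$$\frac1{25\sqrt\gamma}\le\sup\frac{\sigma^2}{\tau^2}\le\frac5{\sqrt\gamma}.$$

*(c) If $C_1,C_2$ may be dependent, then $\sup\sigma^2/\tau^2=\infty$ for every fixed $g\in(0,1)$.*

Proposition 1 is proved in Web Appendix A, Theorem 1 and Proposition 2 in Web Appendix B, and Theorem 2 in Web Appendix C.

## 3 Examples

### 3.1 The extremal distribution

Take an integer $k\ge1/\min(\theta,g)$. Let $t_1=\cdots=t_{2m}=k+1$, and let $t_d=0$ if $d$ is odd. For $1\le j\le m$ and $1\le i\le k$, obtain $x^{j,i}$ from $t$ by replacing coordinates $2j-1$ and $2j$ with $i$ and $k+1-i$. With $\mathbf 1=(1,\ldots,1)$, set
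$$\begin{aligned}
&P(T=t+\mathbf 1)=\theta,&&P(T=x^{j,i}+\mathbf 1)=\alpha:=\frac{1-\theta}{mk},\\
&P(C=t)=g,\quad P(C=u^*)=\tfrac14,\qquad&&P(C=x^{j,i})=\alpha':=\frac{3/4-g}{mk}.
\end{aligned}\tag{6}$$

A subject either survives in all coordinates or fails in one pair. Within that pair, an early failure in one coordinate goes with a late failure in the other. Censoring has the same form, except for the atom at $u^*$, which ensures that $I$ is determined for at least a quarter of the population.

The effect is visible at moderate values. Take $d=2$ and $\theta=g$, remove the atom at $u^*$, and put $\alpha'=\alpha$. As $k\to\infty$, the limiting pseudo-observation $\xi$ of a subject observed to survive in both coordinates tends to
$$-\frac1{3\theta^2}+\frac1\theta+\frac\theta3,\tag{7}$$
although the response it replaces equals one (see B.3). These subjects have probability $\theta g$, and they alone give the lower bounds in the table, for large $k$ and $Z$ an independent fair coin. The last column is the corresponding ratio for the weighted response $1(T>t,\,C\ge t)/g$, with $g$ known.

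| $\theta=g$ | Value of (7) | $\sigma^2/\sigma_0^2$, Dabrowska | Ratio for the weighted response |
|---|---|---|---|
| 0.10 | $-23.3$ | more than 60 | 11 |
| 0.05 | $-113.3$ | more than 670 | 21 |

### 3.2 Coverage of the sandwich interval

The nominal 95% interval has asymptotic coverage $2\Phi(1.96\,\tau/\sigma)-1$. By Theorem 2(a), independent censoring times with $\gamma=0.3$ allow a variance ratio approaching $2.25$, and hence coverage of about 81%. By (b), the worst-case level of the Wald test tends to one as $\gamma\to0$. By (c), coverage can be arbitrarily close to zero even when $g=0.99$.

These examples use at most four values of $T$. In those for (a) and (c), the survival probabilities of the two groups approach zero and one. In the one for (b), survival is rare and one group is small.

## 4 Discussion

TMB's asymptotic normality result cannot be strengthened to efficiency, or even to efficiency within a constant factor. The best uniform variance guarantee has order $\Gamma$, and each further pair of failure times costs two more powers of $1/\max(\theta,g)$. Conservativeness of the sandwich estimator does not extend to general bivariate censoring either.

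Our results support the procedure under a common censoring time, as in TMB's data analyses. With separate censoring times, the second-order term should be kept in the variance. If these times are also dependent, a comparison with another estimator, such as $\tilde\theta$, is advisable.

The bounds are worst-case statements about asymptotic variances at one time point. We have not optimized the constants. The upper bounds are proved uniformly over grids, with one continuous-time extension in Web Appendix D. The lower bounds hold for continuous times in every case.

## Web Appendix A

Here we prove Proposition 1. Let $O$ be the vector of indicators of the events $\mathcal E_{u,e}$. It takes finitely many values, so (1) is a function $\phi(Q)$ of a finite vector $Q$ of masses, evaluated at $P_n$.

Every $\mathcal E_{u,e}$ has probability at least $\theta g$, so $\phi$ is smooth near the true law $P$. The factor at $u=0$ is the total mass, and at every other $u$ the exponents sum to zero. Hence $\phi$ is homogeneous of degree one. Its gradient is
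$$\xi_Q(O)=\phi(Q)\sum_{u,e}(-1)^{|e|}\frac{1(\mathcal E_{u,e})}{Q(\mathcal E_{u,e})}.$$
Write $\phi''$ for the Hessian at $P$. Homogeneity and Taylor's theorem give, uniformly in $i$,
$$\hat\theta_i=n\{\phi(P_n)-\phi(P_n-\delta_{O_i}/n)\}=\xi_P(O_i)+\sum_o\phi''(O_i,o)(P_n-P)(o)+O_p(n^{-1}).$$
With $h(o)=E[A\,\phi''(O,o)]$, it follows that
$$\frac1n\sum_iA_i(\hat\theta_i-\mu_i)=\frac1n\sum_i\big[A_i\{\xi_P(O_i)-\mu_i\}+h(O_i)-Eh\big]+O_p(n^{-1}).\tag{S1}$$

To identify these terms, put $\bar A(u)=E[A\mid T>u]$ and $P_\epsilon(\cdot)=E[(1+\epsilon A)1(O\in\cdot)]$. By independence,
$$P_\epsilon(\mathcal E_{u,e})=S_\epsilon(u-e)G(u),\qquad S_\epsilon=S\,(1+\epsilon\bar A).$$
The factors $G(u)$ cancel in $\phi(P_\epsilon)$, and the remaining product telescopes to $S_\epsilon(t)$. Therefore
$$\xi_{P_\epsilon}=S_\epsilon(t)\,\big\langle W,\ 1(T>\cdot)/S_\epsilon\big\rangle.$$
At $\epsilon=0$ this gives $\xi_P=\xi$. By symmetry of the Hessian, $h$ is the derivative of $\xi_{P_\epsilon}$ at $\epsilon=0$, so
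$$h=\bar A(t)\,\xi-\theta\langle W,R\bar A\rangle.\tag{S2}$$

If a random function $F$ is determined by $(T,Z)$, then
$$E[\langle W,F\rangle\mid T,Z]=\langle1,F\rangle=F(t).$$
Thus $E[\xi\mid T,Z]=I$ and $Eh=0$. The delta method gives the influence function of $\hat\theta$.

We have $\max_i|\hat\theta_i-\xi_i|\to0$ in probability, $E[\xi\mid Z]=\mu$, and $Z$ bounded. So the left side of (2), divided by $n$, converges locally uniformly in probability, together with its derivative. The limit vanishes at the true parameter and has the nonsingular derivative $-M$ there. The usual inverse function argument gives a consistent root, for which $\hat\beta_1-\beta_1$ equals (S1) up to $o_p(n^{-1/2})$. Hence
$$\sigma^2=\|A(\xi-\mu)+h\|^2,\qquad \hat\tau^2\to\|A(\xi-\mu)\|^2.\tag{S3}$$

Finally, $\langle W,1\rangle=1$ and $EV(u)=\theta\{\bar A(u)-\bar A(t)\}$, so
$$A\xi=AI+\langle W,V\rangle,\qquad A\xi+h=AI+\langle W,U\rangle.$$
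Both brackets have conditional mean zero given $(T,Z)$, because $U(t)=V(t)=0$. They are therefore orthogonal to $A(I-\mu)$, which proves (5). ∎

## Web Appendix B

Here we prove Theorem 1 and Proposition 2.

### B.1 The variation of inverse survival weights

Let $|F|_{\rm HK}=\sum_{u\in\mathcal B}|\nabla^+F(u)|$, a discrete Hardy–Krause norm. We have $|1_{[0,v]}|_{\rm HK}=1$ and $F=\sum_{v\in\mathcal B}\nabla^+F(v)1_{[0,v]}$. Consequently,
$$\sum_{u\in\mathcal B}|\nabla^-F(u)|\le2^d|F|_{\rm HK}.\tag{S4}$$

We use the following result of Clarkson and Shor (1989). *Given $N$ points in general position in $\mathbb R^d$, the number of subsets of size at most $q$ that can be cut off by a half-space is at most $KN^{\lfloor d/2\rfloor}$, where $K$ depends only on $d$ and $q$.*

Given $x_0,\ldots,x_N\in\mathcal B$, let $r_j(i)$ be the rank of $x_i$ in coordinate $j$. Ties are broken by a given ordering of the indices. Let $\mathcal F$ be the family of all sets of size at most $d+2$ that have the form
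$$\{i:r_j(i)\ge s_j\text{ for all }j\},\qquad s\in\mathbb Z^d.$$
For $J\subseteq\{0,\ldots,N\}$, let $\chi_J(u)$ be the indicator that $\{i:x_i\ge u\}=J$.

**Lemma 1.** *We have $|\mathcal F|\le K_d(N+1)^m$. If $|J|=2$, then $|\chi_J|_{\rm HK}$ is at most the number of members of $\mathcal F$ containing $J$.*

*Proof.* The sum $\sum_j(d+1)^{s_j-r_j(i)}$ is at most $d$ if $r_j(i)\ge s_j$ for all $j$, and at least $d+1$ otherwise. Hence every member of $\mathcal F$ is cut off strictly by a half-space from the points $\big((d+1)^{-r_j(i)}\big)_{j\le d}$. Strict separation survives a small perturbation into general position, so the first claim follows from the Clarkson–Shor bound.

Let $x_Q$ be the coordinatewise minimum of the $x_i$ with $i\in Q$. Inclusion–exclusion gives
$$\chi_J=\sum_{Q\supseteq J}(-1)^{|Q\setminus J|}1_{[0,x_Q]}.$$
Group the sets $Q$ according to $(i_1,\ldots,i_d)$, where $i_j$ is the element of $Q$ with the smallest rank in coordinate $j$. Within a group, $x_Q$ is constant. A nonempty group consists exactly of the sets satisfying
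$$J\cup\{i_1,\ldots,i_d\}\subseteq Q\subseteq\{i:r_j(i)\ge r_j(i_j)\text{ for all }j\}.$$
Its terms cancel unless the two outer sets coincide. In that case the group has a single member, which contains $J$ and belongs to $\mathcal F$. The triangle inequality completes the proof. ∎

**Lemma 2.** *Let $(X,D)$ be a random pair with $X\in\mathcal B$ and $|D|\le1$. Put $H(u)=P(X\ge u)$, assume $\kappa=H(t)>0$, and let*
$$F(u)=\frac{1(X\ge u)}{H(u)}\,E[D\mid X\ge u].$$
*Then $E|F|_{\rm HK}^2\le K_d\,\kappa^{-2m-1}$.*

*Proof.* Let $X_0=X$, and take further independent copies $(X_i,D_i)$, $i\ge1$. For each $N\ge1$, apply Lemma 1 to $X_0,\ldots,X_N$, breaking ties by an independent, uniformly random ordering. Set
$$F_N=\sum_{l=1}^ND_l\,\chi_{\{0,l\}}.$$
Then
$$E[F_N(u)\mid X_0]=1(X_0\ge u)\,E[D\mid X\ge u]\;NH(u)\{1-H(u)\}^{N-1}.$$
Summing over $N$ gives $F=\sum_{N\ge1}E[F_N\mid X_0]$.

Let $L_N$ count the members of $\mathcal F$ that contain $0$. Lemma 1 gives $L_N\le K_dN^m$. By exchangeability,
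$$EL_N\le\frac{d+2}{N+1}\,E|\mathcal F|\le K_dN^{m-1}.$$
Hence $EL_N^2\le K_dN^{2m-1}$.

Let $\Omega_N$ be the event that at most one of $X_1,\ldots,X_N$ equals $t$. It is independent of $X_0$, and
$$P(\Omega_N)\le(1+N\kappa)\exp\{-(N-1)\kappa\}\le6\exp(-N\kappa/2).$$
Outside $\Omega_N$ we have $F_N=0$. Each set counted by $L_N$ contains at most $d+1$ nonzero indices, so Lemma 1 gives $|F_N|_{\rm HK}\le(d+1)L_N1(\Omega_N)$. By the conditional Cauchy–Schwarz inequality,
$$|F|_{\rm HK}\le(d+1)\sum_{N\ge1}P(\Omega_N)^{1/2}\,E[L_N^2\mid X_0]^{1/2}.$$
Minkowski's inequality now gives
$$\big(E|F|_{\rm HK}^2\big)^{1/2}\le K_d\sum_{N\ge1}N^{m-1/2}\exp(-N\kappa/4)\le K_d\,\kappa^{-m-1/2}.\qquad∎$$

### B.2 The upper bound

Let $F$ be either $R$ or $R\bar A/\|A\|_\infty$. Apply Lemma 2 first with $X=C\wedge t$ and $D=1$. Then apply it with $X=(T-\mathbf 1)\wedge t$ and $D=1$ or $D=A/\|A\|_\infty$. This gives
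$$E|W|_{\rm HK}^2\le K_d\,g^{-2m-1},\qquad E|F|_{\rm HK}^2\le K_d\,\theta^{-2m-1}.$$

The functions $W$ and $F$ are independent. For every $u$, they satisfy $\|W(u)\|^2\le1/g$ and $\|F(u)\|^2\le1/\theta$. Conditioning on $W$ and applying Minkowski's inequality to the second sum in (4) gives
$$E\langle W,F\rangle^2\le\theta^{-1}E|W|_{\rm HK}^2.\tag{S5}$$
Conditioning on $F$ instead, and using the first sum in (4) with (S4), gives
$$E\langle W,F\rangle^2\le4^dg^{-1}E|F|_{\rm HK}^2.$$
Therefore
$$\theta^2E\langle W,F\rangle^2\le K_d\,\frac\theta g\,\min(g^{-2m},\theta^{-2m})=K_d\,\theta\,\Gamma.$$

This bounds $E\xi^2$. Through (S2), it also bounds $Eh^2/\|A\|_\infty^2$. Since $E\mu^2\le\theta$ and $\Gamma\ge1$, Theorem 1(a) follows from (S3). ∎

### B.3 The lower bound

If $Z$ is a fair coin independent of $T$, then $\bar A=0$, $h=0$ and $A^2$ is constant. Thus $\sigma^2/\sigma_0^2=\operatorname{Var}\xi/\{\theta(1-\theta)\}$, and it suffices to bound $\operatorname{Var}\xi$.

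Put $\delta=\max(\theta,g)$. For small $\delta$ we use the distribution (6). Let
$$\ell(v_1,v_2)=\#\{1\le i\le k:\ v_1\le i\le k+1-v_2\},\qquad \ell_j(u)=\ell(u_{2j-1},u_{2j}).$$
Then
$$S=\theta+\alpha\sum_j\ell_j,\qquad G=G_0+\tfrac14\,1_{[0,u^*]},\qquad G_0=g+\alpha'\sum_j\ell_j.$$
On the event $\{T>t,\ C=t\}$, which has probability $\theta g$, we have $\xi=\theta\langle1/G,1/S\rangle$. We show that this value is large.

*Step 1: one pair of coordinates.* For $x,y\in(0,1)$, let $\Psi(x,y)=\langle y^\ell,x^\ell\rangle$, computed on $\{0,\ldots,k+1\}^2$. Write
$$y^\ell=\prod_{i=1}^k\big\{1-(1-y)1_{[0,(i,\,k+1-i)]}\big\}.$$
Expand the product, and group the subsets of indices by their smallest and largest elements. Subsets spanning a given interval of $l\ge2$ indices have total coefficient $(1-y)^2y^{l-2}$. The corresponding corner has $\ell=l$, and there are $k-l+1$ such intervals. Hence
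$$\begin{aligned}\Psi(x,y)&=1-kx(1-y)+(1-y)^2\sum_{l=2}^k(k-l+1)y^{l-2}x^l\\&=-k\,\frac{x(1-x)(1-y)}{1-xy}+1-\Big\{\frac{x(1-y)}{1-xy}\Big\}^2\{1-(xy)^k\}.\end{aligned}\tag{S6}$$
Since $1-xy\le(1-x)+(1-y)$,
$$-\Psi(x,y)\ge\tfrac12\,kx\min(1-x,1-y)-1\ge-1.\tag{S7}$$

*Step 2: factorization over pairs.* Let $\zeta_1,\zeta_2$ be independent standard exponential variables. Set $x=\exp(-\alpha\zeta_1/\theta)$ and $y=\exp(-\alpha'\zeta_2/g)$. Then
$$\theta/S=E\prod_jx^{\ell_j},\qquad g/G_0=E\prod_jy^{\ell_j}.$$
The form (4) factorizes over products of functions of disjoint coordinates, so
$$\theta g\,\langle1/G_0,1/S\rangle=E\,\Psi(x,y)^m.\tag{S8}$$

The event $\{\zeta_1,\zeta_2\in[1,2]\}$ has probability greater than $1/20$. By the choice of $k$, both $\alpha/\theta$ and $\alpha'/g$ are at most one. Also $1-\exp(-z)\ge z/3$ on $[0,2]$. On this event, therefore,
$$x\ge\exp(-2),\qquad k\min(1-x,1-y)\ge\frac1{12m\delta}.$$
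If $\delta\le1/(360m)$, then (S7) gives $-\Psi\ge1/(180m\delta)-1\ge1/(360m\delta)$ on the event. Off the event, (S7) gives $(-\Psi)^m\ge-1$. Thus
$$|E\Psi^m|\ge\tfrac1{20}(360m\delta)^{-m}-1.$$

*Step 3: the atom at $u^*$.* The function $1/G-1/G_0$ vanishes outside $[0,u^*]$ and has absolute value at most $1/g$.

For $u\le u^*$, all odd coordinates are zero. So $\nabla^-\prod_jx^{\ell_j}$ is, at such $u$, a product of increments of nonnegative nondecreasing functions of one variable. Taking expectations shows that $\nabla^-(1/S)\ge0$ on $[0,u^*]$. The sum of these differences is $1/S(u^*)=1/\theta$. Hence
$$\theta g\,\big|\langle1/G-1/G_0,\ 1/S\rangle\big|\le1.$$

Combining Steps 2 and 3, on $\{T>t,\ C=t\}$ we have
$$g\,|\xi-\theta|\ge\tfrac1{20}(360m\delta)^{-m}-3.$$
There is therefore a $\delta_d>0$ such that, for $\delta\le\delta_d$,
$$\operatorname{Var}\xi\ge\theta g\cdot c_d\,\delta^{-2m}g^{-2}=c_d\,\theta\,\Gamma.$$

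*Step 4: the case $\delta>\delta_d$.* Now $\Gamma\le K_d/g$, and a simpler distribution suffices. Take $t=(1,1,0,\ldots,0)$ and $T_1=T_2\in\{1,2\}$, with $P(T_1=2)=\theta$. Let
$$(C_1,C_2)=(1,1),\ (1,0),\ (0,1)\quad\text{with probabilities}\quad g,\ \tfrac{1-g}2,\ \tfrac{1-g}2.\tag{S9}$$
With $\gamma=(1+g)/2$, formula (4) gives
$$\xi-\theta=(I-\theta)\Big(\frac{C_1+C_2}\gamma-\frac{C_1C_2}g\Big).$$
It follows that
$$\operatorname{Var}\xi=\frac{\theta(1-\theta)}{2g}\Big\{1+\Big(1-\frac{2g}\gamma\Big)^2\Big\}\ge\frac\theta{4g}.$$
This proves Theorem 1(b). ∎

To obtain (7), put $\lambda=(1-\theta)/\theta$ and use (S8) with $m=1$ and $G=G_0$. As $k\to\infty$, (S6) converges to
$$1-\frac{\lambda\zeta_1\zeta_2}{\zeta_1+\zeta_2}-\Big(\frac{\zeta_2}{\zeta_1+\zeta_2}\Big)^2\big[1-\exp\{-\lambda(\zeta_1+\zeta_2)\}\big],$$
and it is dominated by $1+\lambda\zeta_1$. The ratio $\zeta_2/(\zeta_1+\zeta_2)$ is uniform and independent of $\zeta_1+\zeta_2$. The limit therefore has mean $1-\lambda/3-(1-\theta^2)/3$. Division by $g=\theta$ gives (7).

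### B.4 The comparison estimator

In both distributions of B.3, $T>u^*$ implies $T>t$, and $G(u^*)\ge1/4$. With probability tending to one, the second factor of $\tilde\theta$ therefore equals one in the full sample and in every leave-one-out sample.

The pseudo-observations are then those of the Dabrowska estimator at $u^*$. The response $I$, the regression model and $A$ are the same at $u^*$ as at $t$. Theorem 1(a), applied at $u^*$, bounds the asymptotic variance by $K_dA^2\theta\,4^{2m+1}\le K_d\sigma_0^2$. This proves Theorem 1(c). ∎

### B.5 Proof of Proposition 2

Suppose that $C\wedge t$ has distinct support points $c_1\le\cdots\le c_r=t$. Put $w_j=W(c_j)$ and $w_{r+1}=0$. Then
$$W=\sum_j(w_j-w_{j+1})1_{[0,c_j]},$$
so $|W|_{\rm HK}\le2/G(C\wedge t)$. Moreover,
$$E\,G(C\wedge t)^{-2}\le\frac1g+\sum_{j<r}\Big\{\frac1{G(c_{j+1})}-\frac1{G(c_j)}\Big\}\le\frac2g.$$
Thus $E|W|_{\rm HK}^2\le8/g$. If the coordinates of $C$ are independent, $|W|_{\rm HK}$ is a product of $d$ independent univariate factors of this kind, and $E|W|_{\rm HK}^2\le8^d/g$. In both cases the first claim follows from (S5), as in B.2.

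In the totally ordered case, $w_1,\ldots,w_r$ is a martingale. For $F=U$ or $F=V$, we have $F(t)=0$, and so
$$E\langle W,F\rangle^2=\sum_{j<r}E(w_{j+1}-w_j)^2\,\|F(c_j)\|^2.$$
Since $\|U(u)\|\le\|V(u)\|$, (5) gives $\sigma^2\le\tau^2$. ∎

## Web Appendix C

Here we prove Theorem 2.

### C.1 The upper bounds

With independent censoring times, $W(u)=W_1(u_1)W_2(u_2)$, where $W_1,W_2$ are independent martingales starting at one. For $0\le a<t_j$, let
$$\omega_{ja}=E\{W_j(a+1)-W_j(a)\}^2.$$
Then $\sum_a\omega_{ja}=w:=1/\gamma-1$. In one dimension,
$$\langle W_j,F\rangle=F(t_j)+\sum_{a<t_j}\{W_j(a+1)-W_j(a)\}\{F(t_j)-F(a)\}.$$
Apply this identity in both coordinates to $F=U$ or $F=V$. The resulting terms are orthogonal, so
$$E\langle W,F\rangle^2=\sum_a\omega_{1a}\|F(a,t_2)\|^2+\sum_b\omega_{2b}\|F(t_1,b)\|^2+\sum_{a,b}\omega_{1a}\omega_{2b}\|F^\circ(a,b)\|^2,\tag{S10}$$
where $F^\circ(a,b)=F(a,b)-F(a,t_2)-F(t_1,b)$. The first two sums are no larger for $U$ than for $V$.

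Fix $v=(a,b)$, and write $u=(a,t_2)$ and $u'=(t_1,b)$. Put $x=\|V^\circ(v)\|$, $y=\|V(u)\|$ and $z=\|V(u')\|$. We have
$$U^\circ(v)=(1-\Pi_v)V^\circ(v)+(\Pi_u-\Pi_v)V(u)+(\Pi_{u'}-\Pi_v)V(u').\tag{S11}$$
A difference of two orthogonal projections has norm at most one. Hence
$$\|U^\circ(v)\|^2\le(x+y+z)^2\le(1+2w)\{x^2+(y^2+z^2)/w\}.$$
Summing in (S10) gives $E\langle W,U\rangle^2\le(2+2w)E\langle W,V\rangle^2$. Since $2+2w=2/\gamma$, the upper bound in (a) follows from (5).

Now suppose that $\beta_1=0$. Then (3) gives $E[AI]=0$, so $EV(u)=E[V(u)1_{\mathcal D}]$, where $\mathcal D=\{T>u,\ I=0\}$. Put $\rho=1-S(u)/S(v)$. Since $(\Pi_u-\Pi_v)V(u)=\{R(u)-R(v)\}EV(u)$,
$$\|(\Pi_u-\Pi_v)V(u)\|^2=\frac{\rho\,\{EV(u)\}^2}{S(u)}\le\rho\,\|V(u)1_{\mathcal D}\|^2.$$

On $\mathcal D$ we have $T_1\le t_1$. There $V(u')=0$ and $V(v)=(1-\rho)V(u)$, so $V^\circ(v)=-\rho V(u)$. Thus $\rho\|V(u)1_{\mathcal D}\|\le x$, and the last display is at most $xy$. The same argument applies to $u'$. By (S11),
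$$\|U^\circ(v)\|^2\le3(x^2+xy+xz)\le3(1+\sqrt w)\,x^2+\frac{3(y^2+z^2)}{2\sqrt w}.$$
Summing in (S10) and using (5) gives $\sigma^2/\tau^2\le3(1+\sqrt w)\le3\sqrt{2/\gamma}$. This proves the upper bound in (b).

### C.2 The lower bounds in (a) and (c)

Rescaling $A$ does not change $\sigma^2/\tau^2$. Take $t=(1,1)$, and fix a law of $T$ on $\{1,2\}^2$ with $0<\theta<1$. Let $P(Z=1\mid T)$ equal $1-\epsilon$ if $T>t$ and $\epsilon^2$ otherwise.

As $\epsilon\to0$, $p_1v_1$ has order $\epsilon^2$ and $p_0v_0$ has order $\epsilon$. After multiplying (3) by $p_1v_1$, we therefore have $A\to I$ in $L^2$ and $\sigma_0^2\to0$. With $f=\theta/S$, the limits of $V$ and $U$ are
$$V(u)=\{f(u)-1\}I,\qquad U(u)=\{f(u)-1\}\{I-\theta R(u)\}.\tag{S12}$$

*Part (a).* Let $C_1,C_2$ be independent Bernoulli$(\gamma)$ variables. For $s\in(0,1/2)$, take
$$\theta=1-2s,\qquad S(1,0)=S(0,1)=\frac{\theta}{1-s}.$$
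This defines a distribution, with $P\{T=(1,1)\}=2s^2/(1-s)$. We have $f(0,0)=1-2s$ and $f(1,0)=f(0,1)=1-s$.

At $u=(1,0)$ and $u=(0,1)$, (S12) gives $\|V(u)\|^2=\theta s^2$ and $\|U(u)\|^2=\theta s^3$. Also $V^\circ(0,0)=0$, whereas
$$\|U^\circ(0,0)\|^2=s^2\theta^2\,\|R(1,0)+R(0,1)-2\|^2=2\theta s^3(1+s).$$
By (S10), $\sigma^2/\tau^2\to s+ws(1+s)$. Letting $s\uparrow1/2$ gives $1/2+3w/4=3/(4\gamma)-1/4$.

*Part (c).* Use the censoring law (S9), with any $g\in(0,1)$ and $\gamma=(1+g)/2$. Take
$$\theta=\tfrac12,\qquad S(1,0)=S(0,1)=\frac1{1+\gamma}.$$
All four values of $T$ have positive probability. Since $2\gamma-1=g$, (S12) gives
$$\langle W,V\rangle=-\tfrac12I\{1-\gamma W(1,0)-\gamma W(0,1)+gW(1,1)\}=-\tfrac12I(1-C_1)(1-C_2)=0.$$
On the event $\{T=(1,1),\ C=(1,0)\}$, however, $\langle W,U\rangle=(1-1/\gamma)/4\ne0$. So $\tau^2\to0$, while $\sigma^2$ has a positive limit.

### C.3 The lower bound in (b)

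Take $t=(2,2)$ and independent $C_j\in\{1,2\}$ with $P(C_j=2)=\gamma$. Put $\eta=\sqrt\gamma/2$ and $q=1/2-\eta>0$. Define the law of $(T,Z)$ by

| $T$ | $(1,1)$ | $(2,2)$ | $(2,3)$ | $(3,3)$ |
|---|---|---|---|---|
| Probability | $1-\epsilon$ | $\epsilon\eta$ | $\epsilon/2$ | $\epsilon q$ |
| $P(Z=1\mid T)$ | $0$ | $0$ | $1$ | $p$ |

where $p=\epsilon/\{2(1-\epsilon q)\}$. Then $Z$ is independent of $I$, so $\beta_1=0$. We may rescale so that $A=Z-p$, which gives $\sigma_0^2=O(\epsilon^2)$.

Only $a=b=1$ contributes to (S10), with $\omega_{11}=\omega_{21}=w$. The variables involved vanish unless $T>(1,1)$, an event of probability $\epsilon$. Conditionally on this event, $A\to1\{T=(2,3)\}$ in $L^2$ as $\epsilon\to0$. Also
$$f(1,1)=q,\qquad f(1,2)=\frac q{1-\eta},\qquad f(2,1)=1.$$
It follows that
$$\frac{\tau^2}\epsilon\to\frac{q^2(w+w^2\eta^2)}{2(1-\eta)^2}.$$

On $\{T=(2,2)\}$ we have $U^\circ(1,1)\to-q/2$, so $\liminf\sigma^2/\epsilon\ge w^2\eta q^2/4$. Finally, $w\ge1/(2\gamma)$, $w\eta^2\le1/4$ and $(1-\eta)^2>2/5$. Therefore
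$$\liminf_{\epsilon\to0}\frac{\sigma^2}{\tau^2}\ge\frac{w\eta(1-\eta)^2}{2(1+w\eta^2)}\ge\frac1{25\sqrt\gamma}.\qquad∎$$

## Web Appendix D

Here we consider continuous times.

*The examples do not depend on ties.* Subtract a uniform $(0,1/3)$ variable from each $T_j$, and add one to each $C_j$, all independently. The new vectors $T',C'$ have densities. The quantities $I$, $\theta$, $g$ and $\gamma$ are unchanged, and independent censoring coordinates remain independent.

For the new data, the Dabrowska estimator is the product (1) over the grid of observed failure times up to $t$. At a point $u$ of that grid, $C'\ge u$ holds exactly when $C\ge\lceil u\rceil$. The factors with a common value of $\lceil u\rceil$ therefore telescope to the original factor at $\lceil u\rceil$. So $\hat\theta$, $\tilde\theta$ and all their pseudo-observations are unchanged whenever at least two subjects have $T>t$ and $C\ge t$. Theorem 1(b), Theorem 1(c) and the lower bounds in Theorem 2 thus hold for distributions with densities.

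*The bound on $\operatorname{Var}\xi$ holds in the continuous bivariate setting.* Suppose that $d=2$, that $T$ has a density, and that $C$ has continuous marginal distributions. The function $R$ is the distribution function of a finite signed measure on $[0,t]$, including mass on the axes and at the origin. Expanding $dR$ by the product rule shows that the influence function of Gill et al. (1995), displayed in Web Appendix A of TMB, is $\xi-\theta$, with
$$\xi=\theta\int_{[0,t]}W\,dR.$$

Round $T$ up and $C$ down to the grid with mesh $2^{-N}t_j$ in coordinate $j$. This preserves $\theta$ and $g$. The variable $\xi$ of Proposition 1 for the rounded times is
$$\xi_N=\theta\int_{[0,t]}W(u^N)\,dR(u),$$
where $u^N$ is $u$ rounded up.

The integrands are bounded by $1/g$ and converge to $W$ off the lines $u_j=C_j$. Almost surely these lines are null for $|dR|$, because $C$ is independent of $T$ and has continuous marginals. Hence $\xi_N\to\xi$ almost surely. Fatou's lemma and Theorem 1(a) give
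$$\operatorname{Var}\xi\le K_2\,\frac{\theta}{g\max(\theta,g)^2}.$$
Together with the examples above, this shows that for $\theta,g\le1/2$ the order is also sharp for continuous bivariate data. ∎
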